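# An Exact Moreau Envelope Theory for Arbitrary Classes and Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Koehler, Sur, Sutherland and Srebro (2022) bound the test error of a linear predictor on Gaussian data, measured in a Moreau envelope of the loss, by its training error plus a squared Gaussian width. Their bound is tight for convex problems but can be far from tight otherwise. We strengthen it by letting the envelope parameter depend on scale and replacing the width by a sequence of local widths. We then prove that the new bound is attained. This holds for every covariance, multi-index model, class of predictors and bounded Lipschitz loss, with no convexity or symmetry assumption. Both directions hold to accuracy $\varepsilon$ at a sample size that does not depend on the ambient dimension.

## 1 Introduction

Over-parameterized models can fit noise and still predict well. Explaining this through uniform convergence requires bounds with the correct leading constant. For linear predictors on Gaussian features, Zhou et al. (2022, Theorem 1) obtained such a bound for every continuous loss $f$. Up to a low-dimensional error term, it reads

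$$L_{f_\lambda}(w,b)\le \hat L_f(w,b)+\frac{\lambda\,C(w)^2}{n},\qquad f_\lambda(\hat y,y)=\inf_u\ f(u,y)+\lambda(u-\hat y)^2, \tag{1}$$

where $C(w)$ is a high-probability Gaussian width. Their matching bound on the training error assumes that both the loss and the class are convex. Without convexity, (1) can have the wrong order. For a ramp loss it leaves a generalization gap of order $(d/n)^{1/3}$, although the true gap is $O(\sqrt{d/n})$.

A single width does not record the scale at which a class is large. Width inside a tiny ball can correct each training prediction after that prediction is essentially known. Width that is available only at a large scale is less useful, because exploiting it changes the predictions that were to be corrected.

In this work we measure the width scale by scale and give each scale its own envelope parameter. The resulting bound (Theorem 1) has the leading terms of (1) when the parameter is constant. It is attained for all classes and all bounded Lipschitz losses (Theorem 2). The two theorems together determine which pairs of training and test errors occur in a class.

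## 2 Related Work

The bound (1) extends Koehler et al. (2021), and Zhou et al. (2023) developed it for square-root Lipschitz losses. Montanari and Zhou (2022) give a related Wasserstein bound. These results rest on Gordon's inequality, which Bosch (2026) extends asymptotically to matrix variables. Gordon's bound is tight for some non-convex problems (Vilucchio et al., 2025) and can be improved for others (Stojnic, 2013).

Exact answers without convexity come from spin glass theory. Bolthausen and Kistler (2010) solved a hierarchical perceptron. Montanari and Zhou (2024, 2026) predicted the minimum training loss over the sphere and analyzed algorithms for it. In proportional dimension, the free energies of the spherical and Ising perceptrons are now known (OpenAI, 2026a,b; see also Chen and Mourrat, 2026), as are those of non-convex multi-species models (Chen, Issa and Mourrat, 2026; Boursier and Mourrat, 2026). To our knowledge, the available formulas use product, hierarchical or rotational structure. Ours allows an arbitrary class in any dimension, so it includes the regime $d\gg n$ of benign overfitting.

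Several ingredients are borrowed. Our envelope is the loss part of the zero-temperature Parisi functional, in the control and martingale forms of Auffinger and Chen (2015) and Montanari and Zhou (2024). Optimizing over sequential strategies resembles the martingale formula of Boursier and Mourrat (2026). Adding samples gradually is the cavity method. Huang and Sellke (2023) used truncated second moments to prove Parisi lower bounds. We also use exponential weights, Gaussian-channel filtering as in stochastic localization, and Gaussian conditioning as in the analysis of message passing. The new elements are the complexity measure of Definition 2 and the argument that trades it against samples in both directions.

## 3 Problem Formulation

**GLM setting.** Given $n$ i.i.d. pairs $(x_i,y_i)$, let
$$\hat L_f(w,b)=\frac1n\sum_i f(\langle w,x_i\rangle+b,y_i),\qquad L_f(w,b)=\mathbb E f(\langle w,x\rangle+b,y).$$

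**Multi-index model.** We use the model of Zhou et al. (2022). The features are $x\sim N(0,\Sigma)$ and the label is $y=g(\eta,\xi)$. Here $\eta=(\langle w_i^*,x\rangle)_{i\le k}$, the vectors $\Sigma^{1/2}w_i^*$ are orthonormal, and $\xi$ is independent of $x$. Put
$$Q=I-\sum_i w_i^*w_i^{*T}\Sigma,\quad \theta(w)=(\langle w,\Sigma w_i^*\rangle)_{i\le k},\quad r(w)=\|Qw\|_\Sigma,\quad \phi(w)=(\theta(w),r(w)).$$
Then $\langle w,x\rangle=\langle\theta(w),\eta\rangle+\langle Qw,x\rangle$, and the last term is independent of $(\eta,y)$. Every test loss therefore depends on $w$ only through $\phi(w)$.

**Boundedness.** Fix $M\ge1$. We assume that $0\le f\le M$ and that $f$ is $M$-Lipschitz in its first argument. Section 5.1 treats general nonnegative losses. We take $|b|\le M$ and a compact class $\mathcal K\subset\mathbb R^d$ with
$$\sup_{w\in\mathcal K}\|w\|_\Sigma\le M,\qquad \mathbb E\sup_{w\in\mathcal K}\langle Qw,x\rangle\le M\sqrt n.$$

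## 4 Multiscale Moreau Envelope Generalization Theory

We view the Gaussian part of a prediction as the endpoint of a Brownian motion. A correction to the prediction is charged according to how much variance remains when the correction is decided.

**Definition 1.** Let $r=r(w)$. A *price* is a continuous function $\lambda:[0,\infty)\to(0,\infty)$ such that $1/\lambda$ is concave, nondecreasing, and constant beyond $r^2$. Let $(B_t)_{t\le r^2}$ be a standard Brownian motion independent of $(\eta,y)$. For a square-integrable function $U$ of $(\eta,y,B)$, put $U_t=\mathbb E[U\mid\eta,y,B_{\le t}]$. The *multiscale envelope* of the test loss is
$$L_f^\lambda(w,b)=\inf_U\Big\{\mathbb E f\big(\langle\theta(w),\eta\rangle+b+B_{r^2}+U,\,y\big)+\lambda(r^2)\,\mathbb EU_0^2+\int_0^{r^2}\lambda(r^2-t)\,d(\mathbb EU_t^2)\Big\}.$$

For a constant price the charge is $\lambda\,\mathbb EU^2$, so $L_f^\lambda=L_{f_\lambda}$.

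**Definition 2.** A finite list $(C_j,R_j)_{j\le J}$ of pairs of nonnegative numbers is a *profile* of a set $\mathcal S$ if the following game can be won with probability at least $1/2$. In round $j$ the player announces a centre $a_j$, possibly at random, and then sees a fresh vector $x_j'\sim N(0,\Sigma)$. The player wins if a single $v\in\mathcal S$ satisfies
$$\|Qv-a_j\|_\Sigma^2\le R_j\quad\text{and}\quad\langle Qv,x_j'\rangle\ge C_j\qquad\text{for all }j.$$

One round measures a local Gaussian width. Several rounds measure which local widths are available simultaneously. Profiles do not involve the loss, the link function or the sample.

For $\tau>0$, write $\mathcal K_w=\{v\in\mathcal K:\|\phi(v)-\phi(w)\|_2\le\tau\}$.

**Theorem 1.** *For every $\varepsilon>0$ and $M\ge1$ there are $\tau\in(0,\varepsilon)$ and $C_{\varepsilon,M}$ with the following property. Suppose that $n\ge C_{\varepsilon,M}(k+1+\log(1/\delta))$. Then with probability at least $1-\delta$, for every $w\in\mathcal K$ and $|b|\le M$ there is a profile $(C_j,R_j)$ of $\mathcal K_w$ such that, for all prices $\lambda$,*
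$$L_f^\lambda(w,b)\le\hat L_f(w,b)+\frac1n\sum_j\lambda(R_j)\,C_j^2+\varepsilon. \tag{2}$$

**Remark 1.** The constants do not depend on $d$, $\Sigma$, $\mathcal K$, $f$ or the label model. They come from a compactness argument and are not explicit. The improvement over (1) is in the leading terms. For a constant price, Zhou et al. (2022) give an explicit remainder.

## 5 Applications

### 5.1 The scalar envelope and general losses

Suppose that, with probability greater than $1/2$, $\langle Qv,x\rangle\le C$ for all $v\in\mathcal K$. For any nonzero profile, $\sum_jC_jx_j'/(\sum_jC_j^2)^{1/2}$ has law $N(0,\Sigma)$. Hence $\sum_jC_j^2\le C^2$, and a constant price in (2) gives (1) up to $\varepsilon$. A union bound over level sets allows $C$ to depend on $w$.

For an arbitrary continuous $f\ge0$, apply Theorem 1 to
$$f^{[M]}(\hat y,y)=\min\{M,\ \inf_u f(u,y)+M|u-\hat y|\}.$$
Its training error is at most that of $f$. Its Moreau envelope is at least $\min\{f_\lambda,M,M^2/(4\lambda)\}$, which increases to $f_\lambda$ with $M$.

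### 5.2 A bound by local Gaussian widths

Let $W(R)=M+\sup_a\mathbb E\sup\{\langle Qv,x\rangle:v\in\mathcal K_w,\ \|Qv-a\|_\Sigma^2\le R\}$.

**Corollary 1.** *On the event of Theorem 1, for all $w$, $b$ and $\lambda$,*
$$L_f^\lambda(w,b)\le\hat L_f(w,b)+\frac1n\Big(\lambda(r^2)W(\infty)^2+\int_0^{r^2}W(R)^2\,|\lambda'(R)|\,dR\Big)+\varepsilon.$$

*Proof.* Take the first round with $R_j\le R$, and combine it with all later rounds as in Section 5.1. The combined Gaussian vector is independent of $a_j$. The supremum defining $W$ has standard deviation at most $M$, so its median exceeds its mean by at most $M$. Thus $\sum_{j:R_j\le R}C_j^2\le W(R)^2$. Now integrate by parts. ∎

For the norm ball $\|v\|_2\le B$ and any $\kappa>0$,
$$W(R)\le M+\sqrt{(R+\kappa B^2)\operatorname{Tr}[\Sigma^\perp(\Sigma^\perp+\kappa I)^{-1}]},\qquad\Sigma^\perp=Q^T\Sigma Q.$$
To see this, subtract from the maximizer its mean and apply Cauchy–Schwarz in the metric $\Sigma^\perp+\kappa I$. As $\kappa\to\infty$, the square root becomes the width $B\sqrt{\operatorname{Tr}\Sigma^\perp}$ used for benign overfitting. Corollary 1 permits a different $\kappa$ at each scale.

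## 6 Training Error and Sharpness

Theorem 1 says that the training error is at least, up to $\varepsilon$, the deterministic quantity
$$\Psi(w,b)=\inf_{\text{profiles of }\mathcal K_w}\ \sup_\lambda\Big[L_f^\lambda(w,b)-\frac1n\sum_j\lambda(R_j)C_j^2\Big].$$
This value is always attained.

**Theorem 2.** *The event in Theorem 1 can be chosen so that, for every $w\in\mathcal K$ and $|b|\le M$, some $v\in\mathcal K$ satisfies*
$$\|\phi(v)-\phi(w)\|_2\le2\tau\quad\text{and}\quad\hat L_f(v,b)\le\Psi(w,b)+\varepsilon.$$
*In particular, $|\min\hat L_f-\inf\Psi|\le\varepsilon$ over $\mathcal K\times[-M,M]$.*

The predictors $v$ and $w$ have nearly the same test error under every Lipschitz loss. So, up to these errors, no uniform bound over $\mathcal K$ can exclude a pair of training and test errors that Theorem 1 allows.

**The sphere.** Let $\Sigma=I$, $k=0$, $b=0$ and $d/n\to\alpha$, and let $\mathcal K$ be the unit sphere. Then $W(R)\le M+\sqrt{d\min(R,1)}$. Conversely, take a fine grid $1=R_1>\dots>R_{J+1}=0$. The player can normalize $\sum_j\sqrt{R_j-R_{j+1}}\,x_j'/\|x_j'\|_2$ and use the partial sums as centres. Hence
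$$\Psi\to\sup_\lambda\Big[L_f^\lambda-\alpha\int_0^1\lambda(R)\,dR\Big],$$
where Lemma 1(e) below lets us restrict to equi-Lipschitz prices. This is the Parisi formula stated by Montanari and Zhou (2024, Remark 1). We do not claim this special case as new.

**A polynomial improvement over (1).** In the same setting, take independent random signs as labels and $f=\min\{1,(-y\hat y)_+/\alpha\}$, with $\alpha$ small. Since $f_\lambda\le\lambda\hat y^2$, the best generalization gap that (1) certifies is
$$\inf_\lambda\,[L_f-L_{f_\lambda}+\lambda\alpha]\ \ge\ \inf_\lambda\,[c\min(1,\lambda^{-1/2})-\alpha+\lambda\alpha]\ \ge\ c'\alpha^{1/3}.$$
The loss is an average of threshold losses, so VC theory bounds the true gap by $C\sqrt\alpha$. By Theorem 2, the bound (2) certifies the true gap, including its constant.

## 7 Discussion

For Gaussian features, uniform generalization of linear predictors is governed by two objects: the multiscale envelope of the loss and the profiles of the class. Computing the profiles of a particular class remains a geometric problem, for which Corollary 1 gives an upper estimate. We have not obtained an explicit dependence on $\varepsilon$, and Theorem 2 is proved only for bounded Lipschitz losses.

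## A Organization of the Appendices

Appendix B collects tools. Appendix C reduces both theorems to a formula for an expected maximum. Appendix D defines a potential $J_s$, in which a fraction $s$ of the samples is real and the rest is represented by the envelope. Appendix E studies near-maximizers of this potential. Appendices F and G show that removing or adding a small batch of samples nearly preserves it.

## B Preliminaries

We write $|\cdot|$ for the Euclidean norm and use five standard facts.

- **(F1)** (Talagrand, 1996.) A law with relative entropy $K$ from the standard Gauss measure can be coupled to it with $\mathbb E|z-z'|^2\le2K$.
- **(F2)** (Marton, 1986.) A law on $N$ coordinates with relative entropy $K$ from a product measure can be coupled to it so that at most $\sqrt{NK/2}$ coordinates differ in expectation.
- **(F3)** (Girsanov–Föllmer.) Let $B$ be an $(\mathcal F_t)$-Brownian motion under $\mathbb P$, with covariance $tI/n$. If $\mathbb Q$ has finite relative entropy, there is an adapted $v$ such that $B-\int v\,dt$ is such a Brownian motion under $\mathbb Q$. Moreover, $\frac n2\mathbb E_{\mathbb Q}\int_0^t|v|^2$ is at most the relative entropy on $\mathcal F_t$.
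- **(F4)** (Innovations.) Let $Y=B+\int u\,dt$ with $u$ bounded and adapted. Let $\mathcal Y_t$ be generated by $Y_{\le t}$ and a sub-$\sigma$-field of $\mathcal F_0$. Then $Y-\int\mathbb E[u_t\mid\mathcal Y_t]\,dt$ is a $(\mathcal Y_t)$-Brownian motion.
- **(F5)** (Boué and Dupuis, 1998.) For standard $B$, bounded $F$ and $m>0$,
$$\tfrac1m\log\mathbb Ee^{mF(B_t)}=\sup_{p\text{ adapted}}\mathbb E\Big[F\Big(B_t+m\int_0^tp\Big)-\tfrac m2\int_0^tp^2\Big].$$

It is convenient to maximize rather than minimize. Let $h(u,y)\in[-1,0]$ be $1$-Lipschitz in $u$, and put
$$h^c(u,y)=\sup_z\ h(u+z,y)-z^2/(2c).$$
Write $\chi=1/(2\lambda)$. Let $V_r(\chi)$ be the supremum over $U$ of $\mathbb Eh(B_{r^2}+U,y)$ minus the charge in Definition 1. Throughout, $\chi$ is positive, continuous, concave and nondecreasing.

**Lemma 1.**

(a) *$V_r(\chi)$ lies in $[-1,0]$, is nondecreasing in $\chi$, and is convex in $1/\chi$.*

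(b) *With $\mu(t)=\chi'(r^2-t)$,*
$$V_r(\chi)=\sup_{p\text{ adapted}}\mathbb E\Big[h^{\chi(0)}\Big(B_{r^2}+\int\mu p,\,y\Big)-\tfrac12\int\mu p^2\Big].$$

(c) *$V_r(\chi+c)\le V_r(\chi)+c/2$ for $c\ge0$.*

(d) *$|V_r(\chi)-V_{\sqrt{r^2-\rho}}(\chi(\rho+\cdot))|\le\sqrt\rho$ for $0\le\rho\le r^2$.*

(e) *Let $r\le1$, $A>2$ and $\varepsilon<1$, and let $\chi$ be constant beyond $r^2$. There is a concave $\chi_1:[0,1]\to[\varepsilon,A]$ with slopes in $[\varepsilon,A/\varepsilon^2]$ such that $\chi_1\ge\min(\chi,A-2)$ and $V_r(\chi_1)\le V_r(\chi)+3\varepsilon$.*

*Proof.* Part (a) follows from the definition.

Given $U$, define the martingale $p^U_t=U_0/\chi(r^2)+\int_0^tdU_s/\chi(r^2-s)$, with terminal value $\bar p$. Integration by parts gives $U=\int\mu p^U+\chi(0)\bar p$. The charge equals
$$\tfrac12\mathbb E[U\bar p]=\tfrac12\mathbb E\Big[\int\mu(p^U)^2+\chi(0)\bar p^2\Big].$$
Any other decomposition $U=\int\mu p+z$ satisfies $\mathbb E[\int\mu pp^U+z\bar p]=\mathbb E[U\bar p]$. By Cauchy–Schwarz, $\frac12\mathbb E[\int\mu p^2+z^2/\chi(0)]$ is at least the charge. This proves (b).

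Part (c) follows from (b) and $h^{\chi(0)+c}\le h^{\chi(0)}+c/2$.

For (d), delete the last Brownian increment, of variance $\rho$, in (b). This changes the value by at most $\sqrt\rho$. The cheapest way to produce a displacement $z$ from the remaining controls costs $z^2/(2\chi(\rho))$.

For (e), take $\min(\chi,A-2)$ and $\rho=\min(r^2,\varepsilon^2)$. Replace this function on $[0,\rho]$ by its right tangent at $\rho$, and add $\varepsilon(1+R)$. Then apply (c) and (d). ∎

## C Proof of Theorems 1 and 2

Let $g_i\sim N(0,I_d)$ be independent of the i.i.d. labels $y_i$. Profiles of $T\subset\mathbb R^d$ are defined as in Definition 2, with $Q=\Sigma=I$.

**Theorem 3.** *For every $\varepsilon$ and $M$ there are $\tau>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $r\in[0,1]$. Let $T$ be nonempty and compact, with $||w|-r|\le\tau$ on $T$ and $\mathbb E\max_T\langle g_1,w\rangle\le M\sqrt n$. Then*
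$$F=\mathbb E\max_{w\in T}\frac1n\sum_{i\le n}h(\langle g_i,w\rangle,y_i)\quad\text{and}\quad P=\sup_{\text{profiles}}\ \inf_\chi\Big[V_r(\chi)+\sum_j\frac{C_j^2}{2n\chi(R_j)}\Big]$$
*differ by at most $\varepsilon$. Here $\chi$ is required to be constant beyond $r^2$.*

*Proof of Theorems 1 and 2.* Let $\Psi_1(w,b)=\mathbb E\min_{v\in\mathcal K_w}\hat L_f(v,b)$. When $k\le n$, replacing $\theta(v)$ by $\theta(w)$ changes this by at most $2M\tau$. Apply Theorem 3 with labels $(\eta,y)$ and
$$T=\Sigma^{1/2}Q\mathcal K_w/M,\qquad h(u,(\eta,y))=-f(\langle\theta(w),\eta\rangle+b+Mu,\,y)/M^2.$$
For small $\tau$ and large $n$, this gives $|\Psi_1-\Psi|\le\varepsilon/4$ for all $(w,b)$.

Partition the range of $(\phi(v),b)$ into at most $(CM/\tau)^{k+2}$ cells of diameter at most $\tau$. The infimum of $\hat L_f$ over a cell has bounded differences $M/n$. By McDiarmid's inequality, for large $C_{\varepsilon,M}$ the largest deviation of these infima from their means is at most $\varepsilon/8$. This holds both in expectation and with probability $1-\delta$.

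The cell containing $(w,b)$ has mean infimum at least $\Psi_1(w,b)-M\tau$, which proves Theorem 1. Some cell meeting $\mathcal K_w\times\{b\}$ has mean infimum at most $\Psi_1(w,b)+\varepsilon/8$, which proves Theorem 2. ∎

## D A Potential for Theorem 3

Suppose that Theorem 3 fails. Then there is a sequence of instances with $n\to\infty$, $\tau\to0$, $M$ fixed and $|F-P|$ bounded away from zero. We take all limits along a fixed free ultrafilter on this sequence. "W.h.p." means that the limiting probability is one. "With positive probability" means that it is positive.

Let $r$ now denote the limiting radius, and put $V(\chi)=\lim V_r(\chi)$. By Lemma 1(c,d), replacing the radius by its limit does not affect this value for Lipschitz $\chi$.

**Parameters.** Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. Put $A=\lceil2+M^2/\varepsilon\rceil$ and $m_{\max}=2^{A/\varepsilon^2}A/\varepsilon^2$. Then choose
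$$\beta,\quad1/\ell_2,\quad1/\ell_1,\quad\kappa,\quad1/\Gamma,\quad\zeta,\quad\vartheta,\quad\beta_0,\quad\ell_0,\quad\Delta$$
in this order, each sufficiently small in terms of its predecessors, with $1/\Delta$ an integer. Constants $C$ and $O(\cdot)$ depend only on $M$. Constants $C'$ may also depend on the parameters up to $\vartheta$. A *batch* consists of $N=\Delta n+O(1)$ rows $(g_i,y_i)$.

Let $\mathcal X$ be the compact set of concave functions $\chi:[0,1]\to[\kappa,A]$ such that $\chi'\ge\varepsilon$ and $1/\chi$ is $\Gamma$-Lipschitz. It is closed under weighted harmonic means. The slope condition is preserved because, for $1/\bar\chi=\sum p_i/\chi_i$, Jensen's inequality gives $\bar\chi'=\sum p_i(\bar\chi/\chi_i)^2\chi_i'\ge\varepsilon$. Define
$$U_s(\chi)=(1+\varepsilon-s)V(\chi)+\frac\varepsilon A\int_0^1\chi.$$

Choose a finite net $(\chi_i)_{i\in I}$ of $\mathcal X$ that approximates $U_s(\chi)+\int dD/(2\chi)$ within $\vartheta$, for all $s\in[0,1]$ and all measures $D$ of mass at most $M^2$. Let
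$$\operatorname{smin}_iu_i=-\vartheta_1\log\sum_ie^{-u_i/\vartheta_1},\qquad\vartheta_1=\vartheta/\log|I|.$$
Its gradient $p$ is a probability vector. Both $\operatorname{smin}u$ and $p\cdot u$ are within $\vartheta$ of $\min u$. Hoeffding's lemma gives
$$\operatorname{smin}(u+u')\ge\operatorname{smin}u+p\cdot u'-C'\|u'\|_\infty^2. \tag{3}$$

**The potential.** Put $E_s(w)=\frac1n\sum_{i\le sn}h(\langle g_i,w\rangle,y_i)$. Let $D=\sum_jx_j^2\delta_{R_j}$, with $x_j>0$ and $r^2\ge R_1\ge\dots\ge R_J\ge0$.

Call $(e,D)$ *$s$-achievable* if there are standard Gaussian vectors $z_j$, centres $a_j$ and a random $w\in T$ such that:

- each $z_j$ is independent of the first $sn$ rows, $z_{<j}$ and $a_{\le j}$, taken jointly;
- w.h.p., up to $o(1)$, we have $E_s(w)\ge e$, $\langle z_j,w\rangle/\sqrt n\ge x_j$ and $|w-a_j|^2\le R_j$.

As in Section 5.1, such a $D$ has mass at most $M^2$. Define
$$J_s=\sup_{(e,D)\ s\text{-achievable}}\Big\{e+\operatorname{smin}_i\Big[U_s(\chi_i)+\int\frac{dD}{2\chi_i}\Big]\Big\}.$$

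We will build competitors in continuous time. From now on, Brownian motions take values in $\mathbb R^d$ and have covariance $tI/n$. An *$s$-scheme* on a fixed time interval consists of:

- a filtration whose initial $\sigma$-field contains the first $sn$ rows, with their true law;
- a Brownian motion $B$ and a process of centres $a_t$ for this filtration;
- a random $w\in T$;
- bounded nonnegative step functions $\sigma_i$ on a fixed partition, whose values may be random.

Its *score* is
$$E_s(w)+\operatorname{smin}_i\Big[U_s(\chi_i)+\Big\langle w,\int\sigma_i\,dB\Big\rangle-\frac12\int\sigma_i^2\,\chi_i(|w-a_t|^2\wedge1)\,dt\Big]. \tag{4}$$

**Lemma 2.** *For every $u>0$, the score of an $s$-scheme is w.h.p. at most $J_s+u$.*

*Proof.* We first show that, in the definition of achievability, it suffices that the inequalities hold with positive probability. Conditioning on them costs bounded relative entropy. By (F2), we can restore the law of the rows by changing $o(n)$ of them. By the chain rule and (F1), we can successively replace each $z_j$ by a Gaussian vector independent of the past, with bounded mean squared change. These changes affect the inequalities by $o(1)$.

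Now refine the partition into short intervals $I_j$, and sample an independent uniform time in each. As the mesh tends to zero, the resulting Riemann sums approximate the last integral in (4) in probability, uniformly in $n$.

Let $R_j$ be the minimum of $r^2$ and the values of $|w-a_t|^2$ sampled before $I_j$. This sequence is monotone. Hence the integral is at least $\sum_j\sigma_{ij}^2|I_j|\chi_i(R_j)$, up to an error that vanishes with the mesh. Let $x_j=\langle w,B(I_j)\rangle_+/\sqrt{|I_j|}$, where $B(I_j)$ is the increment on $I_j$. Then
$$\sigma x_j\sqrt{|I_j|}-\tfrac12\sigma^2|I_j|\chi\le\frac{x_j^2}{2\chi}.$$

W.h.p. each $x_j$ is at most $M+1$. Round $E_s(w)$, the $x_j$ and the $R_j$ to a fine grid, and record which sampled centre attains each $R_j$. The centre $0$ attains $r^2$. If the lemma fails, one of these finitely many outcomes has positive probability and value above $J_s$. By the first paragraph it is achievable, which is a contradiction. ∎

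**Lemma 3.** *$|J_1-\lim F|\le C\varepsilon$ and $|J_0-\lim P|\le C\varepsilon$.*

*Proof.* By bounded differences, $\max_TE_1$ concentrates at $F$. So $(\lim F,0)$ is $1$-achievable, and every $1$-achievable pair has $e\le\lim F$. For $\chi=A-1+\varepsilon R$ we have $\int dD/(2\chi)\le\varepsilon$. This proves the first claim.

A $0$-achievable pair gives a profile of $T$ after an arbitrarily small relaxation of its inequalities. Lemma 1(e) then gives $\lim P\ge J_0-C\varepsilon$.

Conversely, take nearly optimal profiles for $P$. Replace the radii by their running minima and round them up to a fine finite grid. Merge rounds of equal radius as in Section 5.1. The limiting masses are achievable by the first paragraph of the proof of Lemma 2. Hence $J_0\ge\lim P-C\varepsilon$. ∎

Appendices F and G prove that $|J_{s+\Delta}-J_s|\le C\varepsilon\Delta$. Summing over $s$ gives $|\lim F-\lim P|\le C\varepsilon$. Since $\varepsilon$ is arbitrary, this proves Theorem 3.

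## E Near-Maximizers

### E.1 The base scheme

Take an $s$-achievable pair $(e,D)$ with value at least $J_s-\Delta^3$. Let $p$ be the gradient of smin at this pair, and put $1/\bar\chi=\sum p_i/\chi_i$. Each term of $U_s(\chi)+\int dD/(2\chi)$ is convex in $1/\chi$. Therefore $\bar\chi$ minimizes this expression over $\mathcal X$ up to $2\vartheta$, and
$$0\le\sum_ip_iV(\chi_i)-V(\bar\chi)\le2\vartheta/\varepsilon\le\varepsilon. \tag{5}$$

Rescale each $a_j$ to have norm $\sqrt{r^2-R_j}$. This preserves $|w-a_j|^2\le R_j+o(1)$, because $|w|\to r$. Give round $j$ the duration $x_j^2/\bar\chi(R_j)^2$. Build $B$ from the $z_j$ and independent Brownian bridges. Write $a_t$ and $R(t)$ for the current centre and radius, and put
$$\sigma_i(t)=\bar\chi(R(t))/\chi_i(R(t)),\qquad\text{so that }\sum_ip_i\sigma_i=1.$$
This scheme has score at least $J_s-\Delta^3-o(1)$.

Since $\sigma_i\ge\kappa/A$, Lemma 2 limits how far the correlations with $w$ can exceed their targets. The bridges are independent of $w$. Thus, for each fixed interval $I'$, w.h.p.
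$$\langle w,B(I')\rangle=\int_{I'}\bar\chi(R(t))\,dt+O(\Delta^2). \tag{6}$$

If $\bar\chi(0)\le2\kappa$, append an *idle round* of duration $\ell_1\Delta$. In this round $w$ has been revealed, $R=0$, the increments of $B$ are fresh, and $\sigma_i$ is given by the same formula. This lowers the score by at most $2\kappa\ell_1\Delta\le\varepsilon\Delta$. Equation (6) is not asserted on this round.

The total duration is at most $C'$. Let the *good event* be an event of probability $1-o(1)$ on which the achievability inequalities hold and $\int\langle a,dB\rangle=o(1)$ on each round.

### E.2 Levels and windows

For $m\ge0$, let $c(m)=\max_{R\in[0,1]}[\bar\chi(R)-mR]$, attained at $q(m)$. Put
$$S_m(R)=c(m)+mR-\bar\chi(R)\ge0.$$
For $m\ge0$ the function $c$ is nonincreasing with values in $[0,A]$. So there is an integer $m_*\in[A/\varepsilon^2,m_{\max}]$ with $c(m_*/2)-c(m_*)\le\varepsilon^2$. Write $c_*=c(m_*)$, $L=m_*/\varepsilon$ and $m_l=l\varepsilon$. Comparing tangent lines gives
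$$S_m(R)\le\zeta\ \Longrightarrow\ q(m+\varepsilon)-\zeta/\varepsilon\le R\le q(m-\varepsilon)+\zeta/\varepsilon, \tag{7}$$
$$S_{m_*}(R)\le\zeta\ \Longrightarrow\ m_*R\le4\varepsilon^2\ \text{ and }\ |\bar\chi(R)-c_*|\le4\varepsilon^2. \tag{8}$$
Derivatives are taken from the left, except at $0$.

**Lemma 4.** *For each $1\le l\le L$ there is a time interval $W_l$ of length $\ell_1\Delta$ on which $S_{m_l}(R(t))\le\zeta$. The slope $\bar\chi'(R(t))$ is at most $m_l$ before $W_l$ and at least $m_l$ after it. If $c_*>2\kappa$, then $S_{m_*}(R(t))\le\zeta$ on a non-idle interval of length at least $1/C'$.*

*Proof.* Put $m=m_l$. The slope $\bar\chi'(R(t))$ is nondecreasing in $t$. The function $S_m(R(t))$ is nonincreasing until this slope crosses $m$, and nondecreasing afterwards. So $\{t:S_m(R(t))\le\zeta\}$, if nonempty, is an interval whose closure contains the crossing time. It remains to bound its length.

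Suppose that $c(m)\ge\kappa+\zeta$. Then $\tilde\chi=\min\{\bar\chi,\,c(m)-\zeta+mR\}$ belongs to $\mathcal X$. It differs from $\bar\chi$ only where $S_m\le\zeta$, and $\int(\bar\chi-\tilde\chi)$ is bounded below independently of $\vartheta$. Since $V$ is monotone, near-minimality of $\bar\chi$ forces $D\{S_m\le\zeta\}\ge1/C'$. The corresponding rounds have total duration at least $1/C'$.

If $c(m)<\kappa+\zeta$, then $\bar\chi(0)\le2\kappa$ and $S_m(0)\le\zeta$. The idle round supplies the required length. ∎

Given radii $r^2=\rho_0\ge\dots\ge\rho_L\ge0$, let $\xi_l\sim N(0,\rho_{l-1}-\rho_l)$ be independent. For exponents $\nu_l$ and a number $c>0$, define the *cascade*
$$X_L=h^c\Big(\sum_l\xi_l,y\Big),\qquad X_{l-1}=\frac1{\nu_l}\log\mathbb E_{\xi_l}e^{\nu_lX_l},\qquad Z_l=\sum_{j\le l}\nu_j(X_j-X_{j-1}).$$
An exponent of zero means a plain expectation. We use either $\nu_l=m_l$ for all $l$ or $\nu_l=m_{l-1}$ for all $l$. In both cases $e^{Z_l}$ is a martingale of mean one and $|Z_l|\le m_*$.

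**Lemma 5.** *Suppose that $m_*\rho_L\le C\varepsilon^2$ and $|c-c_*|\le C\varepsilon$.*

- *If $\rho_l\le q(m_l-\varepsilon)+C\beta$ for $0<l<L$, then $\lim\mathbb EX_0\le V(\bar\chi)+C\varepsilon$.*
- *If $\rho_l\ge q(m_l+\varepsilon)-C\beta$ for $0<l<L$, then $\lim\mathbb EX_0\ge V(\bar\chi)-C\varepsilon$.*

*Proof.* Define
$$\chi_\rho(R)=c_*+\varepsilon\sum_{l=0}^{L-1}(R\wedge\rho_l),\qquad\chi_*(R)=c_*+\int_0^{m_*}(R\wedge q(m))\,dm.$$
By (F5) and Lemma 1(b–d), $\lim\mathbb EX_0=V(\chi_\rho)+O(\varepsilon)$. The two hypotheses give $\chi_\rho\le\chi_*+C\varepsilon$ and $\chi_\rho\ge\chi_*-C\varepsilon$, respectively.

The difference $\chi_*-\bar\chi$ is nonnegative, nonincreasing and at most $S_{m_*}$. Apply Lemma 1(c,d) at a radius occurring in $W_L$, which is small by (8). This gives $V(\chi_*)=V(\bar\chi)+O(\varepsilon)$. ∎

### E.3 Perturbing the base scheme

Near-maximality implies that no predictable direction correlates with $w-a_t$. Call $t$ *steady* if $[t,t+\ell_0]$ lies in the time range and $R(t)-R(t+\ell_0)\le\beta_0^2/2$. The remaining times have measure at most $\ell_0(1+2/\beta_0^2)$.

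**Lemma 6.** *There is $c_0>0$, independent of $\Delta$, such that*
$$\mathbb P(\text{good},\ |\langle u,w-a_t\rangle|\ge\beta_0)\le2e^{-c_0n}$$
*uniformly over steady $t$ and $\mathcal F_{t+\ell_0/2}$-measurable unit vectors $u$. This remains true if independent randomness is added to $\mathcal F_0$.*

*Proof.* Suppose not. Fix the sign of $u$ and condition on the event. Announce $a_t+\beta_0u$ during $[t+\ell_0/2,t+\ell_0]$. This lowers the radius there by at least $\beta_0^2/2$. Every bracket in (4) therefore gains at least $\varepsilon(\kappa/A)^2\beta_0^2\ell_0/8$.

Restore the laws of the rows and of $B$ by (F2) and (F3). With positive probability this loses at most $C'\sqrt{c_0}$. For small $c_0$ and $\Delta$, the resulting score contradicts Lemma 2. ∎

Consider a law with density at most $e^{C'N}$ under which the good event holds w.h.p. Since $C'\Delta<c_0$, Lemma 6 and Fubini's theorem show that, for any adapted $v$, w.h.p.
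$$\int\langle v_t/|v_t|,\ w-a_t\rangle^2\,dt\le\omega. \tag{9}$$
The integrand is zero where $v_t=0$. The choice of $\beta_0$ and $\ell_0$ makes $\omega$ arbitrarily small.

Call a deterministic step function $m(t)$ a *rate* if, at each time, either $m(t)=\bar\chi'(R(t))$, or $m(t)=m_l$ for some $l$ with $t\in W_l$. Every rate takes values in $[\varepsilon,C']$.

**Lemma 7.** *Modify the base scheme in three ways: replace $B$ by $B'=B-\int v\,dt$; use centres with $|w-a'_t|^2\le R(t)+H_t+o(1)$; and add $\gamma_i$ to the $i$-th bracket of (4). Suppose that*
$$\int|v|^2+|\gamma_i|+\Big|\int\sigma_i\langle v,a\rangle\Big|\le C'\Delta\quad\text{for all }i,\qquad\int\big(|\langle v,w-a\rangle|+|H|\big)\le C'(\sqrt{\omega\Delta}+\Delta).$$
*Then on the good event, for any rate $m$, the score is at least*
$$J_s+\sum_ip_i\gamma_i-\int\Big(\langle v,w\rangle+\frac m2H\Big)dt-C\varepsilon\Delta. \tag{10}$$

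*Proof.* Each bracket changes by at most $C'(\sqrt{\omega\Delta}+\Delta)$, so the quadratic term in (3) is at most $\varepsilon\Delta$.

For the linear term, fix $t$ and put $R=R(t)$ and $\hat\chi=\sum p_i\sigma_i(t)^2\chi_i$. This concave function has the same value and derivative as $\bar\chi$ at $R$. When $m=\bar\chi'(R)$, it follows that
$$\hat\chi(R')-\hat\chi(R)\le m(R'-R).$$

On a window, $\bar\chi$ satisfies this inequality with error $\zeta$. Taylor expansion of the harmonic mean gives $\hat\chi(R')-\bar\chi(R')\le C_1(R'-R)^2$, where $C_1$ depends only on $A$, $\kappa$ and $\Gamma$. So the error for $\hat\chi$ is at most $(1+C_1)\zeta$ when $|R'-R|\le\sqrt\zeta$. By concavity it is at most $(1+C_1)\sqrt\zeta$ on all of $[0,1]$.

The windows have total length at most $L\ell_1\Delta$, so these errors integrate to at most $\varepsilon\Delta$. ∎

We usually make the *standard choice* $a'=a+v/m$. Then $H=-2\langle v,w-a\rangle/m+|v|^2/m^2$, and the integrand in (10) becomes
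$$\langle v,a\rangle+\frac{|v|^2}{2m}=\frac m2\big(|a'|^2-|a|^2\big). \tag{11}$$
For this choice, the second hypothesis of Lemma 7 follows from the first and (9).

When $v$ comes from (F3), we also have
$$\int\sigma_i\langle v,a\rangle\,dt=\int\sigma_i\langle a,dB-dB'\rangle=o(1). \tag{12}$$
The $dB$ integral is small on the good event, and the $dB'$ integral has variance at most $C'/n$. Such a drift therefore costs $\int|v|^2/(2m)$.

**Lemma 8.** *Suppose that $[t,t+\ell_2\Delta]$ lies in the time range and that $R$ drops by at most $\beta^2/2$ on it. Then w.h.p.*
$$\sup_{|u|=1}\mathbb P(\text{good},\ |\langle u,w-a_t\rangle|>\beta\mid\mathcal F_t)\le e^{-4m_{\max}N}.$$
*Each window $W_l$ contains such an interval.*

*Proof.* The last claim follows by pigeonhole, since $\ell_1\gg\ell_2/\beta^2$.

Suppose that the bound fails on an $\mathcal F_t$-event of positive probability. On that event, choose a violating $u$ and its sign, and condition the future on the violation. The new law agrees with the old one on $\mathcal F_t$ and has density at most $2e^{4m_{\max}N}$. By (F3) and Markov's inequality, with positive probability the violation occurs and $\int|v|^2\le20m_{\max}\Delta$.

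Announce $a_t+\beta u$ on $[t,t+\ell_2\Delta]$, where we may take $H=-\beta^2/2$. Elsewhere make the standard choice with $m=\bar\chi'(R)$. By (9)–(12), the score exceeds $J_s$ by at least
$$\Delta\Big(\tfrac14\varepsilon\beta^2\ell_2-C\sqrt{m_{\max}\ell_2}-Cm_{\max}/\varepsilon\Big).$$
This is positive for large $\ell_2$, contradicting Lemma 2. ∎

## F Removing a Batch

**Proposition 1.** *$J_s\ge J_{s+\Delta}-C\varepsilon\Delta$.*

*Proof.* Take the base scheme for $s+\Delta$, and let $G$ be the $N\times d$ matrix of its last batch. We hide this batch from the player, who recovers the centres through a noisy channel.

Use the rate $m(t)=\min(\bar\chi'(R(t)),\ \min\{m_l:t\in W_l\})$, and put $t_l=\max_{j\le l}\sup W_j$. Then $m\le m_l$ before $t_l$, and $m\ge m_*$ after $t_L$.

Let $Y=B+\int ma\,dt$, and let $\mathcal Y_t$ be generated by $Y_{\le t}$ and the first $sn$ rows. Put
$$a'_t=\mathbb E[a_t\mid\mathcal Y_t],\qquad v=m(a'-a).$$
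By (F4), $B'=B-\int v$ is a $(\mathcal Y_t)$-Brownian motion. As in (12), the integrals of $\sigma_i\langle v,a'\rangle$ are $o(1)$, uniformly in the upper limit. Therefore
$$\Theta(t):=\int_0^t\frac m2\big(|a|^2-|a'|^2\big)=\int_0^t\frac m2|a-a'|^2+o(1).$$
It also follows that $|\int_0^t\sigma_i\langle v,a\rangle|\le C'\Theta(t)+o(1)$. The process $\Theta$ is $(\mathcal Y_t)$-adapted because $|a_t|$ is deterministic. By (11), $\Theta(t)$ is the gain from this perturbation up to time $t$.

Scoring the result as an $s$-scheme adds $\Delta V(\chi_i)-E_{\rm batch}$ to bracket $i$, where $E_{\rm batch}=E_{s+\Delta}(w)-E_s(w)$. By (5) and Lemmas 2 and 7, it suffices to gain
$$E_{\rm batch}-\Delta V(\bar\chi)-C\varepsilon\Delta \tag{13}$$
with positive probability. This quantity is at most $\Delta$.

Suppose that $\Theta(t_L)\ge\Delta$ with positive probability. Stop the perturbation when $\Theta$ reaches $\Delta$, reveal the original filtration, and continue with the base scheme. This gains enough. We may therefore assume that $\Theta(t_L)<\Delta$ w.h.p., and run the perturbation until $t_L$.

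**Step 1: the component seen through the channel.** Let $\alpha_l$ be the time average of $a'$ over $W_l$. Since $\ell_1$ is large, w.h.p.
$$|w-\alpha_l|^2\le\sup_{W_l}R+\beta.$$
Choose orthonormal vectors $o_l$ such that $o_l$ is $\mathcal Y_{t_l}$-measurable and $\alpha_l\in\operatorname{span}(o_1,\dots,o_l)$. We enlarge $d$ if necessary. Write $w=w^\parallel+w^\perp$ for the decomposition along the span of all the $o_l$.

Let $\tilde{\mathbb P}$ be the Girsanov measure under which $B'$ is Brownian in the full filtration. Then $dY=dB'+ma'\,dt$, and the bounded drift depends only on $Y$ and the old rows. So under $\tilde{\mathbb P}$ the batch is independent of $\mathcal Y_{t_L}$. Under $\mathbb P$, w.h.p.,
$$\frac1n\log\frac{d\mathbb P}{d\tilde{\mathbb P}}\Big|_{\mathcal F_{t_l}}=\int_0^{t_l}\frac{m^2}2|a-a'|^2+o(1)\le2m_*\Delta. \tag{14}$$

Fix coefficients $b_l$ with $\sum b_l^2\le r^2$, and put $\rho_l=r^2-\sum_{j\le l}b_j^2$. Evaluate the cascade on each batch row at $\xi_l=b_l\langle g,o_l\rangle$, with $\nu_l=m_l$ and
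$$c=(c_*+5\varepsilon^2)/(1-\varepsilon^2)^2=c_*+O(\varepsilon).$$
Then $\tilde{\mathbb E}\exp(\sum_{\rm batch}Z_l)=1$. By Markov's inequality and (14), w.h.p.
$$\frac1n\sum_{\rm batch}Z_l\le\int_0^{t_l}\frac{m^2}2|a-a'|^2+o(1).$$
We have $X_L-X_0=\sum_l(1/m_l-1/m_{l+1})Z_l$, with the convention $1/m_{L+1}=0$. Since $m\le m_l$ before $t_l$, it follows that
$$\frac1n\sum_{\rm batch}(X_L-X_0)\le\Theta(t_L)+o(1).$$

This holds simultaneously over a finite $\beta$-net of coefficients. Choose the net point closest to $(\langle w,o_l\rangle)_l$. By (14) and Gaussian concentration, the matrix $(Go_l)_l$ has norm at most $C\sqrt{m_*N}$ w.h.p., so rounding costs at most $\varepsilon\Delta$. The law of large numbers for $X_0$, together with (7), (8) and Lemma 5, now gives
$$\frac1n\sum_{\rm batch}h^c(\langle g,w^\parallel\rangle,y)\le\Delta V(\bar\chi)+\Theta(t_L)+C\varepsilon\Delta. \tag{15}$$

**Step 2: the remaining component.** By (8), $|w^\perp|^2\le|w-\alpha_L|^2\le R_*:=5\varepsilon^2/m_*$ w.h.p. From an $\varepsilon$-net of the unit sphere of $\mathbb R^N$, of size at most $(3/\varepsilon)^N$, choose $u$ with
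$$\langle u,Gw^\perp\rangle\ge(1-\varepsilon^2)|Gw^\perp|.$$

Condition on the event that the likelihood ratio in (14) at time $t_L$ is at most $e^{2m_*N}$. Given $\mathcal Y_{t_L}$, the vector $G^Tu$ then has mean relative entropy at most $Cm_*N$ from the standard Gaussian law. By (F1), there is a standard Gaussian $z$, independent of $\mathcal Y_{t_L}$, such that $|z-G^Tu|\le C\sqrt{m_*N}$ with probability at least $3/4$. Off the conditioning event we take $z$ fresh.

Since $\langle z,w^\parallel\rangle=o(\sqrt n)$ w.h.p., we obtain
$$\langle z,w\rangle\ge(1-\varepsilon^2)|Gw^\perp|-C\varepsilon\sqrt N.$$

Insert at time $t_L$ a round of unit duration, with increment $z/\sqrt n$, centre $\alpha_L$ and weights $x/\chi_i(R_*)$. Here
$$x=\min\{\langle z,w\rangle_+/\sqrt n,\ \sqrt{2A\Delta}\}.$$
This adds at least $x^2/(2\chi_i(R_*))$ to bracket $i$. These amounts are at most $C'\Delta$, and their $p$-average is $x^2/(2\bar\chi(R_*))$.

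If $x=\sqrt{2A\Delta}$, this gain is at least $\Delta$. Otherwise, $\bar\chi(R_*)\le c_*+5\varepsilon^2$ and the definition of $h^c$ give
$$E_{\rm batch}\le\frac1n\sum_{\rm batch}h^c(\langle g,w^\parallel\rangle,y)+\frac{x^2}{2\bar\chi(R_*)}+C\varepsilon\Delta.$$
In both cases, by (15), the two gains together cover (13).

**Step 3: continuing the scheme.** After the inserted round, reveal $\mathcal F_{t_L}$, $u$ and $z$. The vector $u$ depends on the future of $B$, so this creates a drift.

Relative to an independent uniform choice of $u$, the joint law has density at most $(3/\varepsilon)^N$. By (F3), the drift after $t_L$ satisfies $\int|v|^2\le C\Delta\log(3/\varepsilon)$ with probability at least $3/4$. Make the standard choice of centres. Since $m\ge m_*\ge\varepsilon^{-2}$ after $t_L$, this costs at most $C\varepsilon\Delta$.

All the required events hold together with positive probability. Lemmas 7 and 2 finish the proof. ∎

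## G Adding a Batch

**Proposition 2.** *$J_{s+\Delta}\ge J_s-C\varepsilon\Delta$.*

*Proof.* Take the base scheme for $s$. We couple a new batch to it so that $w$ fits the batch well. Below, $\beta'$ denotes a quantity that tends to zero with $\beta$, uniformly in $n$, when $\varepsilon$ and $M$ are fixed.

Use the rate $m(t)=\max(\bar\chi'(R(t)),\ \max\{m_l:t\in W_l\})$. Choose $t'_l\in W_l$ satisfying the hypothesis of Lemma 8, and define $t_*$ as follows.

- If $c_*\le2\kappa$, put $t_*=t'_L$.
- Otherwise, use Lemma 4 and pigeonhole to choose a steady $t_*$ such that $[t_*,t_*+\ell_0]$ is non-idle and $S_{m_*}(R)\le\zeta$ on it.

Set $t_L=t_*$, and $t_l=\min(t_*,\max_{j\le l}t'_j)$ for $l<L$. Lemma 8 applies at every $t_l$. Also, $m\ge m_{l-1}$ on $(t_{l-1},t_l]$ for $l\ge2$.

Put $\alpha_l=a_{t_l}$, $\alpha_0=0$ and $\rho_l=R(t_l)$. Use the cascade with $\nu_l=m_{l-1}$ and $c=c_*$. By (7), (8) and Lemma 5,
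$$\lim\mathbb EX_0\ge V(\bar\chi)-C\varepsilon. \tag{16}$$

**Step 1: planting.** Let $\Omega$ be the event that the good event holds, the conclusion of Lemma 8 holds at every $t_l$, and $|\langle\alpha_j,w-\alpha_l\rangle|\le\beta$ for all $j\le l$. It holds w.h.p. So does
$$\Omega_*=\{\mathbb P(\Omega\mid\mathcal F_{t_*})\ge1/2\}.$$
On $\Omega_*$, the Gram matrix of the increments $d_l=\alpha_l-\alpha_{l-1}$ equals $\operatorname{diag}(\rho_{l-1}-\rho_l)$ up to $O(\beta)$ in each entry.

Condition on $\Omega_*$. Given the scheme, draw $N$ independent rows $(g,y)$ with density proportional to $e^{Z_L}$, evaluated at $\xi_l=\langle g,d_l\rangle$. Let $G$ be their feature matrix.

Expectations of bounded Lipschitz functions of a Gaussian vector are uniformly continuous in its covariance. Hence the normalizing constant for each row is within $\beta'$ of $1$. For the same reason, the row means of $Z_l$ and $X_L$ are within $\beta'$ of
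$$k_l=\mathbb E[Z_le^{Z_L}]\quad\text{and}\quad\bar X=\mathbb E[X_Le^{Z_L}].$$
By the definition of $Z_l$,
$$k_1=0,\qquad\sum_{l\ge2}\frac{k_l-k_{l-1}}{m_{l-1}}=\bar X-\mathbb EX_0. \tag{17}$$

**Step 2: early times do not detect the later planting.** Let $\mathbb P$ be the law with an independent batch. Let $\mathcal L_l$ be the density of the planted law on the $\sigma$-field generated by the batch and $\mathcal F_{t_l}$, and let $K_l$ be the corresponding relative entropy. Jensen's inequality gives
$$K_l\le N(k_l+\beta')+\log\mathbb E_{\mathbb P}\big[\mathcal L_l^2e^{-\sum_{\rm batch}Z_l}\big].$$

Expand the square using two conditionally independent continuations of $\mathcal F_{t_l}$, both restricted to $\Omega_*$. Up to normalization, each row contributes a factor $\mathbb Ee^{Z_L+Z_L'-Z_l}\le e^{3m_*}$. If $|\langle d_j,d'_{j'}\rangle|\le4\beta$ for all $j,j'>l$, this factor is at most $1+\beta'$. Indeed, it equals one when the increments are exactly orthogonal and have their nominal lengths.

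To bound the probability of the other case, fix the second continuation and write
$$d_j=(w-\alpha_{j-1})-(w-\alpha_j).$$
For $\mathcal A\in\mathcal F_{t_*}$ we have $\mathbb P(\mathcal A\cap\Omega_*\mid\mathcal F_{t_l})\le2\,\mathbb P(\mathcal A\cap\Omega\mid\mathcal F_{t_l})$. Lemma 8 at $t_{j-1}$ and $t_j$ therefore bounds this probability by $4L^2e^{-4m_{\max}N}$. That outweighs the factor $e^{3m_*N}$, and so
$$K_l\le N(k_l+\beta'). \tag{18}$$

Reveal the batch at time zero. Let $v$ be the drift from (F3), which vanishes after $t_*$. The rate is at least $\varepsilon$ before $t_1$ and at least $m_{l-1}$ on $(t_{l-1},t_l]$. Summation by parts with (17) and (18) gives
$$\mathbb E\int\frac{|v|^2}{2m}\le\Delta(\bar X-\mathbb EX_0+\beta').$$
By Markov's inequality, with probability at least $\varepsilon/C$,
$$\int\frac{|v|^2}{2m}\le\Delta(\bar X-\mathbb EX_0+\varepsilon). \tag{19}$$
By the law of large numbers, w.h.p.
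$$\frac1n\sum_{\rm batch}h^{c_*}(\langle g,\alpha_L\rangle,y)\ge\Delta(\bar X-\beta'). \tag{20}$$

Let $\Pi$ be the projection onto the span of the $\alpha_l$. The planted density is at most $e^{(m_*+1)N}$, and $|w-\alpha_L|^2\le4\varepsilon^2/m_*+o(1)$. Gaussian concentration under $\mathbb P$ therefore gives, w.h.p. under the planted law,
$$|G(w-\alpha_L)|+|G\Pi(w-\alpha_L)|\le C\varepsilon\sqrt N. \tag{21}$$

**Step 3: realizing the proximal shift.** If $c_*\le2\kappa$, then $h^{c_*}\le h+\kappa$. By (20) and (21), the batch already contributes at least $\Delta(\bar X-C\varepsilon)$, and we skip this step.

Otherwise, let $u\in[-1,1]^N$ be the function of $G\alpha_L$ and the labels for which, in each row,
$$h(\langle g,\alpha_L\rangle+c_*u,\,y)=h^{c_*}(\langle g,\alpha_L\rangle,y)+c_*u^2/2.$$
Let $\hat u=u/|u|$, with an arbitrary unit vector if $u=0$. Round $|u|^2/n$ up to a positive multiple $\ell$ of $\beta\Delta$, and put
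$$I_*=[t_*,t_*+\ell],\qquad z=\sqrt{n/\ell}\,B(I_*),\qquad\tilde G=G+\hat u\,(z-G^T\hat u)^T(I-\Pi).$$

Given $\mathcal F_{t_*}$, the labels and $G\Pi$, this replaces one Gaussian component of $G$ by an independent copy. So $\tilde G$ and $G$ have the same joint law with the labels and $\mathcal F_{t_*}$. We use $\tilde G$ as the batch and compute $v$ from it. Statements (18)–(20) are unchanged.

By (6) and (8), $\langle z,w\rangle=c_*|u|+O(\varepsilon\sqrt N)$. Also $\langle z,\Pi w\rangle=o(\sqrt n)$. Together with (21), this gives
$$|\tilde Gw-G\alpha_L-c_*u|\le C\varepsilon\sqrt N.$$
The batch thus contributes at least $\Delta(\bar X-C\varepsilon)+c_*\ell/2$.

The increment on $I_*$ has now been spent. On that interval, replace $B$ by a fresh Brownian motion and set all $\sigma_i$ to zero. Later increments remain independent of everything revealed. By (6), each bracket changes by at most $C'\Delta$, and the $p$-average loss is $c_*\ell/2+O(\varepsilon\Delta)$. This cancels the extra term $c_*\ell/2$.

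It remains to check (9), since $\tilde G$ now depends on $z$. For steady $t\le t_*$, write
$$w-a_t=(\alpha_L-a_t)+(w-\alpha_L).$$
The inner product of $v_t/|v_t|$ with the first term has the same law as before the replacement. By Lemma 6 at $t$ and $t_*$, it is w.h.p. at most $2\beta_0$ in absolute value. For the second term, $v_t$ is determined by the original batch and $\mathcal F_{t_*+2\Delta}$. Since $2\Delta\le\ell_0/2$, Lemma 6 at $t_*$ bounds this inner product by $\beta_0$. So (9) holds with $9\omega$ in place of $\omega$.

**Step 4: conclusion.** The old rows have relative entropy $o(1)$ from their true law. Given the old rows, the batch has relative entropy at most $K_1\le\beta'N$. Apply (F2) first to the old rows and then to the batch. This restores the true law of all the rows. With probability at least $1-\beta'$, it changes $E_{s+\Delta}(w)$ by at most $\varepsilon\Delta$.

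With the standard choice of centres, we now have an $(s+\Delta)$-scheme. Changing $s$ to $s+\Delta$ subtracts $\Delta V(\chi_i)$ from bracket $i$. By Lemma 7, (12) and (19), with positive probability the score is at least
$$J_s+\Delta\bar X-\Delta(\bar X-\mathbb EX_0)-\Delta\sum_ip_iV(\chi_i)-C\varepsilon\Delta.$$
By (5) and (16), this is at least $J_s-C\varepsilon\Delta$. Lemma 2 completes the proof of Proposition 2, and hence of Theorem 3. ∎
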